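# Optimal Estimation of Linear Recurrent Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the kernel of a linear recurrent network with $s$ hidden units over $n$ time steps. Equivalently, the target is a sequence obeying an unknown linear recurrence of order $s$. Nemirovski asked for the minimax risk of this problem in Gaussian noise, and for a tractable estimator. The best known upper bound exceeds the lower bound by three logarithmic factors. We close this gap. The risk is of order $\sigma^2s\log(en/s)$, and it is attained by one convex quadratic program that does not need to know $s$. Placed inside a gradient iteration, a constrained form of the program learns the kernel at the optimal rate from $O(s\log(en/s))$ white-noise input sequences. Neither result assumes stability, separated eigenvalues or bounded weights, and both allow misspecified targets. The main observation is that the frequency responses of certain reproducing filters decrease pointwise when the time scale is doubled.

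## 1. Introduction

A linear recurrent neural network (RNN) describes a long convolution kernel with few parameters, so one expects it to be learnable from little data. Turning this expectation into an efficient algorithm is difficult. The kernel depends nonlinearly on the recurrent matrix, whose eigenvalues may cluster, repeat, or lie on or outside the unit circle.

The basic form of the problem goes back to two questions of Nemirovski from the 1990s (see Ostrovskii, 2026). How well can one estimate a solution of an unknown recurrence of order $s$ from $n$ noisy values? Can this be done tractably? Sparse Fourier sums give a lower bound of order $\sigma^2s\log(en/s)$ on the total squared error. Ostrovskii (2026) gave a tractable estimator within a factor $\log(en)\log^2(es)$ of this bound. We determine the exact order.

This paper makes two contributions.

1. We prove that the minimax risk is of order $\sigma^2s\log(en/s)$, and we attain it in polynomial time. The estimator adapts to $s$, has the optimal dependence on the confidence level, and satisfies an oracle inequality for arbitrary targets.
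2. We give a polynomial-time algorithm that learns the kernel from $T\gtrsim s\log(en/s)$ independent Gaussian input sequences, each with one output. Its squared error is of order $\sigma^2s\log(en/s)/T$. This rate is optimal, and this number of examples is necessary for robust recovery.

Section 2 reviews earlier work and Section 3 sets up the two observation models. Section 4 describes the estimators and states the results, which Section 5 compares with two simpler approaches. All proofs are in the appendix.

### 1.1 Notations and definitions

We write $[n]=\{1,\dots,n\}$ and regard vectors in $\mathbb C^n$ as sequences on $[n]$. The inner product is $\langle u,v\rangle=u^*v$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants. For $1\le s\le n$ and $0<\delta<1$, put
$$D=s\log(en/s)\ge1,\qquad D_\delta=D+\log(1/\delta).$$

**Definition 1.** A random vector $\xi\in\mathbb C^n$ is *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\operatorname{Re}\langle v,\xi\rangle)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb C^n$.

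Real and complex white Gaussian noise of variance $\sigma^2$ are examples. The coordinates need not be independent.

## 2. Related work

On the denoising side, Juditsky and Nemirovski (2009), Harchaoui et al. (2015) and Ostrovsky et al. (2016) developed estimators that fit a filter to the data by convex optimisation. We follow this approach, including its use of the fact that filtering preserves a recurrence. The closest work is Ostrovskii (2026). From it we take the reproducing filter given by the Christoffel function, and the use of intervals that shrink towards the boundary. There, the filters on different intervals are fitted separately. For pure oscillations with separated frequencies, Tang et al. (2015) obtained error $O(\sigma^2s\log n)$.

On the learning side, Du et al. (2018) analyse the global least-squares fit of a linear RNN, which is a nonconvex problem. Hardt et al. (2018) prove convergence of gradient descent under conditions on the characteristic polynomial. Hankel nuclear norm minimisation recovers the kernel from $O(s\log^2n)$ Gaussian measurements whose variances are specially shaped in time (Cai et al., 2016; Sun et al., 2022). Sun et al. also show that this method has suboptimal sample complexity for i.i.d. inputs, which are the inputs treated here.

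Several of our tools come from sparse estimation. Counting subtrees is standard in tree-structured estimation (Donoho, 1997; Baraniuk et al., 2010). Our penalty is a hierarchical norm in the sense of Zhao et al. (2009), applied to the filters rather than to the signal. Alternating gradient steps with a denoiser follows Blumensath and Davies (2009) and Metzler et al. (2016). The factorisation of exponentials along the binary digits of time is familiar from quantised tensor approximation (Khoromskij, 2011).

## 3. Problem formulation

### 3.1 Observation models for temporal data

A causal, time-homogeneous linear relationship with memory $n$ is determined by its kernel $\rho$. An input $u$ produces the output $\sum_{t=1}^n\rho(t)u(n+1-t)$ at time $n$. We consider two ways of observing $\rho$.

In the *sequence model*, we see the noisy response to an impulse,
$$y=\rho+\xi,\qquad \rho\in\mathbb C^n,\quad \xi\ \text{is }\sigma\text{-sub-Gaussian}.\tag{1}$$

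In the *regression model*, we see the final outputs for $T$ independent white-noise inputs,
$$Y=U\rho+\sigma\zeta,\qquad\rho\in\mathbb R^n.\tag{2}$$
Here $U\in\mathbb R^{T\times n}$ is observed, and all entries of $U$ and $\zeta$ are independent standard Gaussians. The excess prediction risk of an estimate $\hat\rho$ on a fresh input is $\|\hat\rho-\rho\|^2$.

### 3.2 The RNN hypothesis space

A linear RNN has state $h(t)=Ah(t-1)+\beta u(t)$ and output $\alpha^\top h(t)$. The kernels of networks with $s$ hidden units form the set
$$\mathcal H_s=\{z\in\mathbb C^n:\ z(t)=\alpha^\top A^{t-1}\beta,\quad A\in\mathbb C^{s\times s},\ \alpha,\beta\in\mathbb C^s\}.$$
Taking $A$ to be a companion matrix shows that $\mathcal H_s$ contains every solution of every homogeneous linear recurrence of order $s$. We do not require the target to lie in this set. Its approximation error is
$$d_s(\rho)=\inf_{z\in\mathcal H_s}\|\rho-z\|.$$

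## 4. Estimation theory for recurrent structures

### 4.1 Summary of known results

Consider (1) with complex white Gaussian noise and a target obeying a recurrence of order $s$. In our normalisation, the estimator of Ostrovskii (2026, eq. (17)) has squared error at most
$$C\sigma^2\big(s\log(en)+\log(1/\delta)\big)\log^2(es)\log(en/s)\tag{3}$$
with probability $1-\delta$. The class contains all vectors that are $s$-sparse in the discrete Fourier basis. Hence, for $\delta$ below an absolute constant, no estimator can guarantee less than
$$c\sigma^2\big(s\log(en/s)+\log(1/\delta)\big)\tag{4}$$
at this confidence level (Ostrovskii, 2026, eq. (6)).

### 4.2 Estimation results for RNNs

We estimate $\rho(t)$ by applying a two-sided filter to the observations around $t$. The filter must be short near the ends of $[n]$, so about $\log n$ different lengths are needed. A simple case shows how these filters are related.

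**Example 1.** Let $z(t)=e^{2\pi i\omega t}$ and $N=2^J$. This sequence is reproduced by the modulated Fejér filter on $(-N,N)$, whose frequency response is
$$f_N(\theta)=\Big|\frac1N\sum_{p=0}^{N-1}e^{2\pi ip(\theta-\omega)}\Big|^2=\prod_{j=0}^{J-1}\cos^2\big(\pi2^j(\theta-\omega)\big).$$
Locating the peak of $f_N$ takes about $J$ bits. Doing so separately at every scale takes about $\log^2n$ bits. However, $f_{2N}\le f_N$, and each doubling requires only one more binary digit of $\omega$. The peaks at all scales together form a path in a binary tree, which takes about $\log n$ bits.

The inequality $f_{2N}\le f_N$ extends to every recurrence, whatever its roots. We impose it as a convex constraint.

**Blocks and filters.** Divide the left half $\{1,\dots,\lceil n/2\rceil\}$ into the nonempty *blocks*
$$I=\{t\le\lceil n/2\rceil:\ 2N\le t+1<4N\},\qquad N=1,2,4,\dots$$
Divide the remaining points in the same way, with $n+1-t$ in place of $t$ and $\lfloor n/2\rfloor$ in place of $\lceil n/2\rceil$. We call $N=N_I$ the *scale* of $I$.

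Each block carries a filter $\varphi_I$, supported on $|\tau|<N_I$, with $\varphi_I(-\tau)=\overline{\varphi_I(\tau)}$. The filters define a linear map $\Phi$ on $\mathbb C^n$ and real frequency responses $f_I$:
$$(\Phi y)(t)=\sum_\tau\varphi_I(\tau)y(t-\tau)\quad(t\in I),\qquad f_I(\theta)=\sum_\tau\varphi_I(\tau)e^{-2\pi i\tau\theta}.$$
Only values of $y$ on $[n]$ are used (Proposition A.1).

A *node* is a pair $\nu=(I,k)$ with $0\le k<4N_I$. We write $f_\nu=f_I(k/(4N_I))$. If $N_I>1$, the *parent* of $\nu$ is $(I',\lfloor k/2\rfloor)$, where $I'$ is the block of scale $N_I/2$ in the same half. The nodes form a binary forest with at most eight roots.

**Definition 2.** A pair $(\Phi,w)$, with one real weight $w_\nu$ per node, is *admissible* if
$$|f_\nu|\le w_\nu\le1\quad\text{for all }\nu,\qquad w_\nu\le w_{\mathrm{parent}(\nu)}\quad\text{for all non-roots }\nu.$$
Its *complexity* is $|w|=\sum_\nu w_\nu$.

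Every RNN kernel is reproduced exactly by a pair of small complexity.

**Lemma 1.** *For every $z\in\mathcal H_s$, there is an admissible pair $(\Phi^\circ,w^\circ)$ with $\Phi^\circ z=z$ and $|w^\circ|\le66D$.*

Because reproduction is exact, the size of the target does not enter the statistical error. Because the weights decrease along the forest, an admissible $\Phi$ passes only about $\sigma^2|w|$ of the noise energy, even when it is chosen after seeing the noise. These two facts give the first main result.

**Theorem 2 (Estimation rate in the sequence model).** *In model (1) with $\sigma>0$, let $(\Phi,w)$ minimise*
$$\|y-\Phi y\|^2+576\,\sigma^2|w|\tag{5}$$
*over admissible pairs, up to additive error $\sigma^2$. Put $\hat\rho=\Phi y$. For every $\rho\in\mathbb C^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat\rho-\rho\|^2\le C\min_{1\le s\le n}\Big\{d_s(\rho)^2+\sigma^2s\log\frac{en}{s}\Big\}+C\sigma^2\log\frac1\delta .$$

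For $\rho\in\mathcal H_s$, this matches (4).

Problem (5) is a convex quadratic program with $O(n)$ real variables and $O(n)$ linear constraints. Its feasible set is bounded and contains a ball of radius $n^{-O(1)}$. Standard methods therefore find a feasible point within $\eta$ of the optimum in a number of arithmetic operations polynomial in $n$ and $\log(2+(\|y\|^2+\sigma^2)/\eta)$. Thus Theorem 2 answers both of Nemirovski's questions up to absolute constants.

**Remark 1.** Suppose that $U$ in (2) is instead any fixed matrix with $U^\top U\succeq\mu T\,\mathrm{Id}$ for some $\mu>0$. It could be the Toeplitz matrix of one long input. The least-squares estimate then follows model (1) with noise level $\sigma/\sqrt{\mu T}$. Applying Theorem 2 to it gives squared error $C\sigma^2D_\delta/(\mu T)$ on $\mathcal H_s$.

Remark 1 needs $T\ge n$. To learn from fewer examples, fix $s$ and a tolerance $\eta>0$. Let $\operatorname{Den}(y)=\Phi y$, where $(\Phi,w)$ minimises $\|y-\Phi y\|^2$, up to additive error $\eta$, over admissible pairs with $|w|\le66D$. Define
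$$\rho_0=0,\qquad\rho_{k+1}=\operatorname{Den}\Big(\rho_k+\frac1TU^\top(Y-U\rho_k)\Big).\tag{6}$$
Every step uses the same data, and $\sigma$ need not be known.

**Theorem 3 (Learning rate in the regression model).** *In model (2), let $\rho\in\mathbb R^n$ be arbitrary, $\sigma\ge0$, and $T\ge CD_\delta$. With probability at least $1-\delta$, for all $k\ge0$,*
$$\|\rho_k-\rho\|^2\le C\Big(d_s(\rho)^2+\sigma^2\,\frac{s\log(en/s)+\log(1/\delta)}{T}+\eta+2^{-k}\|\rho\|^2\Big).$$

The last two terms are optimisation errors. Reducing them to $\varepsilon$ takes time polynomial in the problem size and $\log(1/\varepsilon)$. Taking the real part of $\rho_k$ does not increase the error.

The usual lower bounds for sparse vectors show that both theorems are sharp, already for real kernels. The argument for (iii) follows Price and Woodruff (2011).

**Proposition 4 (Lower bounds).** *Let $2\le s\le n$.*

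*(i) In (1) with $\xi\sim N(0,\sigma^2\mathrm{Id})$, every estimator has $\mathbb E\|\hat\rho-\rho\|^2\ge c\sigma^2D$ for some real $\rho\in\mathcal H_s$.*

*(ii) In (2), the same holds with $c\sigma^2D/T$.*

*(iii) In (2) with $\sigma=0$, suppose that for each $\rho\in\mathbb R^n$ an estimator satisfies $\|\hat\rho-\rho\|\le Kd_s(\rho)+\|\rho\|/10$ with probability at least $0.9$. Then $T\ge cD/(1+K)^2$.*

## 5. Comparison with other estimators

**Example where the scales must be coupled.** Take $s\ge2$ and white Gaussian noise. Consider a method whose guarantee uses only the fact that the target obeys some recurrence of order $s$ on each block, so that the guarantee also holds when these recurrences differ. On that larger class, place the prior from the proof of Proposition 4(i) independently on each block. The Bayes risks add, giving
$$c\sigma^2\sum_{I:\,|I|\ge s}s\log(e|I|/s)\asymp\sigma^2s\log^2(n/s)$$
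when $n/s$ is large. Adding up worst-case guarantees for separate blocks therefore cannot give the optimal rate. In Definition 2, the parent constraints carry information between blocks.

**Example where recurrent structure reduces the sample size.** Let $\rho(t)=\gamma^t\cos(\omega t)$, which lies in $\mathcal H_2$. Fitting a convolution with $n$ free taps by least squares requires $T\ge n$ and has expected squared error at least $\sigma^2n/T$. Iteration (6) needs $O(\log n)$ examples and has squared error $O(\sigma^2\log n/T)$. The constants are uniform in $\gamma$ and $\omega$, including the long-memory limit $\gamma\to1$. For targets with no recurrent structure, $\mathcal H_n=\mathbb C^n$, so Theorem 2 still gives the unstructured rate $\sigma^2n$ in the sequence model.

## 6. Conclusion

Up to absolute constants, kernels of linear RNNs with $s$ hidden units are as easy to estimate as $s$-sparse vectors in a known basis, and the optimal rate is attainable in polynomial time. This follows from a nesting of reproducing filters across dyadic time scales.

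The results concern scalar inputs and outputs. The estimates need not belong to $\mathcal H_s$, the constant multiplying $d_s(\rho)^2$ exceeds one, and we have not optimised the numerical constants.

## Appendix A. Filters and subtrees

For a block $I$, let $I^+=\{t+\tau:t\in I,\ |\tau|<N_I\}$.

**Proposition A.1.** *Each $I^+$ is an interval in $[n]$ with fewer than $4N_I$ points. Each point of $[n]$ lies in at most six of these intervals. Moreover,*
$$\sum_I\min(s,N_I)\le6D.\tag{7}$$

*Proof.* Consider a left block of scale $N$. It has at most $2N$ points, so $|I^+|\le4N-2$. For $t\in I$ we have $t-(N-1)\ge N\ge1$ and $t+(N-1)\le2t-1\le n$. Every $t\in I^+$ satisfies $N<t+1<5N$, and for a given $t$ this holds for at most three powers of two. The right half is symmetric.

In each half, the scales below $s$ sum to at most $2s$, and at most $1+\log_2(n/s)$ scales lie in $[s,n]$. Each half therefore contributes at most $s(3+\log_2(n/s))\le3D$. ∎

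For $\nu=(I,k)$ and $M=4N_I$, define
$$a_\nu(t)=M^{-1/2}e^{2\pi ikt/M}\mathbf 1_I(t),\qquad b_\nu(t)=M^{-1/2}e^{2\pi ikt/M}\mathbf 1_{I^+}(t).$$
Parseval's identity on each interval and Proposition A.1 give
$$\sum_\nu|\langle a_\nu,g\rangle|^2=\|g\|^2,\qquad\sum_\nu|\langle b_\nu,g\rangle|^2\le6\|g\|^2.\tag{8}$$

A *subtree* is a set of nodes, possibly empty, that is closed under taking parents. For an admissible pair, the level sets $E_h=\{\nu:w_\nu>h\}$ are subtrees, and $\int_0^1|E_h|\,dh=|w|$.

**Proposition A.2.** *For every admissible pair,*
$$\Phi=\int_0^1\Phi_h\,dh,\qquad\text{where}\quad\Phi_h=\sum_{\nu\in E_h}\frac{f_\nu}{w_\nu}a_\nu b_\nu^*\quad\text{and}\quad\|\Phi_h\|\le\sqrt6 .$$

*Proof.* For $t\in I$ and $t'\in I^+$, Fourier inversion gives
$$\sum_{k=0}^{M-1}f_{(I,k)}\,a_{(I,k)}(t)\,\overline{b_{(I,k)}(t')}=\sum_{\tau\equiv t-t'\ (\mathrm{mod}\ M)}\varphi_I(\tau).$$
When $|\tau|<N_I$, both $t-\tau$ and $t'$ lie in $I^+$, so they are congruent modulo $M$ only if they are equal. The sum is therefore $\varphi_I(t-t')$, and $\Phi=\sum_\nu f_\nu a_\nu b_\nu^*$.

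The integral formula follows because $\int_0^1\mathbf 1[w_\nu>h]\,dh=w_\nu$, and $f_\nu=0$ whenever $w_\nu=0$. The norm bound follows from (8) and $|f_\nu/w_\nu|\le1$. ∎

**Proposition A.3.** *Put $u_E=2|E|+7+\log(1/\delta)$. Then $\sum_Ee^{-u_E}\le\delta$, where the sum runs over all subtrees.*

*Proof.* Put the roots in a queue. For each node taken from the queue, record whether it lies in $E$, and if so append its children. If $|E|=m$, this encodes $E$ in at most $8+2m$ bits. There are thus at most $256\cdot4^m$ such subtrees, and
$$\sum_Ee^{-u_E}\le256e^{-7}\delta\sum_{m\ge0}(4/e^2)^m<\delta.\qquad∎$$

## Appendix B. Proofs

**Proof of Lemma 1.** Write $z(t)=\alpha^\top A^{t-1}\beta$. For $N\ge1$, let
$$X_N=\{(\alpha^\top A^{p-1}v)_{p=1}^N:\ v\in\mathbb C^s\}\subseteq\mathbb C^N .$$
This space has dimension at most $\min(s,N)$, and it contains every window of $N$ consecutive values of $z$. Let $P_N$ be the orthogonal projector onto it. Following Ostrovskii (2026), define
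$$\varphi_N(\tau)=\frac1N\sum_{p-q=\tau}P_N(p,q).$$
This filter is Hermitian and supported on $|\tau|<N$. Let $\Phi^\circ$ use $\varphi_{N_I}$ on the block $I$.

*Reproduction.* Let $t\in I$ and $N=N_I$. For each $p\in[N]$, the window $(z(t-p+q))_{q=1}^N$ is fixed by $P_N$. Its $p$-th coordinate gives $z(t)=\sum_qP_N(p,q)z(t-p+q)$. Averaging over $p$ shows that $\Phi^\circ z=z$.

*Frequency response.* With $v_N(\theta)=(e^{2\pi ip\theta})_{p=1}^N$, the response of $\varphi_N$ is $f_N(\theta)=\|P_Nv_N(\theta)\|^2/N$. Hence
$$0\le f_N\le1,\qquad\int_0^1f_N=\frac{\operatorname{tr}P_N}N\le\frac{\min(s,N)}N.$$

*Nesting.* The element of $X_{2N}$ given by $v$ has two halves, which are the elements of $X_N$ given by $v$ and $A^Nv$. Thus $X_{2N}\subseteq\mathbb C^2\otimes X_N$. Also $v_{2N}(\theta)=(1,e^{2\pi iN\theta})\otimes v_N(\theta)$. It follows that
$$\|P_{2N}v_{2N}(\theta)\|^2\le\|(\mathrm{Id}_2\otimes P_N)v_{2N}(\theta)\|^2=2\|P_Nv_N(\theta)\|^2 .$$
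In other words, $f_{2N}\le f_N$ everywhere.

*Weights.* For a block of scale $N$, let $w^\circ_{(I,k)}$ be the maximum of $f_N$ on the arc $[k/(4N),(k+1)/(4N)]$. The arc of a node lies inside the arc of its parent. By nesting, $(\Phi^\circ,w^\circ)$ is admissible.

The maximum of a function on an arc is at most its mean plus its total variation there. Bernstein's inequality in $L^1$ states that $\int_0^1|f'|\le2\pi N\int_0^1|f|$ for a $1$-periodic trigonometric polynomial of degree at most $N$ (Zygmund, 1959, Ch. X). Therefore
$$\sum_kw^\circ_{(I,k)}\le4N\int_0^1f_N+\int_0^1|f_N'|\le(4+2\pi)\min(s,N)\le11\min(s,N).$$
Summing over blocks and using (7) gives $|w^\circ|\le66D$. ∎

For the next two propositions, fix a target $\rho$, an order $s$ and a deterministic $z\in\mathcal H_s$. Let $(\Phi^\circ,w^\circ)$ be the pair from Lemma 1.

Let $V$ consist of the vectors whose restriction to each block $I$ lies in $X_{|I|}$. Since $|I|\le2N_I$, (7) gives $\dim V\le12D$. On each block, $\Phi z$ is a linear combination of windows of $z$. Thus
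$$z\in V,\qquad\Phi z\in V\quad\text{for every choice of filters}.\tag{9}$$

For a subtree $E$, let $V_E$ be spanned by $V$, by $\rho$, by the vectors $a_\nu,b_\nu$ with $\nu\in E$, and by the complex conjugates of all these. Then
$$\dim V_E\le26D+4|E|.$$
Let $\Pi_E$ be the orthogonal projector onto $V_E$. For weights $w$ with level sets $E_h$, define
$$S_w(g)=\int_0^1\|\Pi_{E_h}g\|^2\,dh .$$
The function $\sqrt{S_w}$ is a seminorm, and $\|\Pi_\emptyset g\|^2\le S_w(g)\le\|g\|^2$. Since $\Phi_h=\Pi_{E_h}\Phi_h\Pi_{E_h}$, Proposition A.2 gives
$$\|\Phi g\|^2\le\int_0^1\|\Phi_hg\|^2dh\le6S_w(g),\qquad|\langle g,\Phi g\rangle|\le\sqrt6\,S_w(g).\tag{10}$$

**Proposition B.1.** *Let $y=z+g$ with $g$ arbitrary, and let $(\Phi,w)$ be admissible. Put*
$$e=\Phi y-z,\qquad\Gamma=\|y-\Phi y\|^2-\|y-\Phi^\circ y\|^2 .$$
*Then*
$$\|e\|^2\le2\Gamma+24\big(S_w(g)+S_{w^\circ}(g)\big).\tag{11}$$
*Moreover, $e=\int_0^1e_h\,dh$ for vectors $e_h\in V_{E_h}$ with*
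$$\int_0^1\|e_h\|^2dh\le2\Gamma+30\big(S_w(g)+S_{w^\circ}(g)\big).\tag{12}$$

*Proof.* Write $S=S_w(g)$ and $S^\circ=S_{w^\circ}(g)$. We have $y-\Phi y=g-e$ and $y-\Phi^\circ y=g-\Phi^\circ g$. Expanding the squares and using (10),
$$\|e\|^2=\Gamma+2\operatorname{Re}\langle g,e\rangle+\|\Phi^\circ g\|^2-2\operatorname{Re}\langle g,\Phi^\circ g\rangle\le\Gamma+2|\langle g,e\rangle|+11S^\circ.$$
Now $e=v+\Phi g$, where $v=\Phi z-z\in V_\emptyset$ by (9). By (10), $\|v\|\le\|e\|+\sqrt{6S}$. Hence
$$|\langle g,e\rangle|\le\sqrt S\,\|v\|+\sqrt6\,S\le\sqrt S\,\|e\|+2\sqrt6\,S.$$
This implies $2|\langle g,e\rangle|\le\frac12\|e\|^2+12S$, and (11) follows.

For (12), take $e_h=v+\Phi_hg\in V_{E_h}$. Its mean over $h$ is $e$, so
$$\int_0^1\|e_h\|^2dh=\|e\|^2+\int_0^1\|\Phi_hg\|^2dh-\|\Phi g\|^2\le\|e\|^2+6S.\qquad∎$$

**Proposition B.2.** *If $\xi$ is $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, simultaneously for all admissible weights,*
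$$S_w(\xi)\le\sigma^2\big(24|w|+132D_\delta\big).$$

*Proof.* We may assume $\sigma>0$. We use Gaussian linearisation, as in Hsu et al. (2012). Let $d=\dim V_E$. Let $\gamma$ be an independent standard Gaussian vector in $V_E$, viewed as a real space of dimension $2d$. Then
$$\mathbb E\exp\frac{\|\Pi_E\xi\|^2}{4\sigma^2}=\mathbb E\exp\frac{\operatorname{Re}\langle\gamma,\xi\rangle}{\sqrt2\,\sigma}\le\mathbb E\exp\frac{\|\gamma\|^2}4=2^d.$$
By Markov's inequality, $\|\Pi_E\xi\|^2\le4\sigma^2(d+u_E)$ except with probability $e^{-u_E}$. By Proposition A.3, these bounds hold for all subtrees at once with probability at least $1-\delta$. Finally, $4(d+u_E)\le24|E|+132D_\delta$. Integrating over the level sets proves the claim. ∎

**Proof of Theorem 2.** Choose $s$ attaining the minimum in the statement, and $z\in\mathcal H_s$ with $\|\rho-z\|^2\le d_s(\rho)^2+\sigma^2$. Both choices are deterministic. Then $y=z+g$ with $g=\rho-z+\xi$. On the event of Proposition B.2, all admissible weights $w'$ satisfy
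$$S_{w'}(g)\le2\|\rho-z\|^2+\sigma^2\big(48|w'|+264D_\delta\big).$$
Comparing (5) with its value at $(\Phi^\circ,w^\circ)$ gives $\Gamma\le576\sigma^2(|w^\circ|-|w|)+\sigma^2$. Substitute both bounds in (11). The terms in $|w|$ cancel because $2\cdot576=24\cdot48$, leaving
$$\|\hat\rho-z\|^2\le96\|\rho-z\|^2+2304\,\sigma^2|w^\circ|+C\sigma^2D_\delta .$$
Lemma 1 and the triangle inequality complete the proof. ∎

**Proof of Theorem 3.** Choose $z\in\mathcal H_s$ with $\|\rho-z\|^2\le d_s(\rho)^2+\eta$. Put
$$G=U^\top U/T,\qquad\xi=\sigma U^\top\zeta/T,\qquad\kappa_E=9\sqrt{(|E|+D_\delta)/T}.$$
Call admissible weights *feasible* if $|w|\le66D$. Such weights satisfy $\int_0^1\kappa_{E_h}^2dh\le\kappa^2$, where $\kappa^2=81\cdot67\,D_\delta/T$. Take the constant in $T\ge CD_\delta$ large enough that $5880\kappa^2\le1/2$.

*Step 1: the random events.* A $T\times d$ standard Gaussian matrix $Z$ satisfies
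$$\big|\|Zv\|-\sqrt T\big|\le\sqrt d+\sqrt{2u}\quad\text{for all unit vectors }v$$
with probability at least $1-2e^{-u}$ (Davidson and Szarek, 2001, Theorem II.13). The same bound then holds for complex unit vectors. Each $V_E$ is closed under conjugation, so it has a real orthonormal basis. Also $\sqrt{\dim V_E}+\sqrt{2u_E}\le\sqrt T\kappa_E$. By Proposition A.3, with probability at least $1-2\delta$,
$$\big|\|Uv\|/\sqrt T-\|v\|\big|\le\kappa_E\|v\|\qquad\text{for all subtrees }E\text{ and all }v\in V_E.\tag{13}$$

Next, $\|\zeta\|\le2\sqrt T$ except with probability $e^{-T/2}\le\delta$. Conditionally on such a $\zeta$, the vector $\xi$ is centred Gaussian with covariance at most $(4\sigma^2/T)\mathrm{Id}$. By Proposition B.2, outside a further event of probability $\delta$,
$$S_w(\xi)\le C\sigma^2D_\delta/T\qquad\text{for all feasible }w.\tag{14}$$
The rest of the proof is deterministic given (13) and (14).

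*Step 2: a contraction estimate.* We claim that for any subtrees $E,F$,
$$\|\Pi_E(G-\mathrm{Id})\Pi_F\|\le3(\kappa_E+\kappa_F)+\kappa_E\kappa_F.\tag{15}$$
The set $E\cup F$ is a subtree, and $\kappa_{E\cup F}\le\kappa_E+\kappa_F$. If $\kappa_E+\kappa_F\le1$, then (13) on $V_{E\cup F}$ bounds the left side by $3\kappa_{E\cup F}$. Otherwise, (13) on $V_E$ and $V_F$ bounds it by $(1+\kappa_E)(1+\kappa_F)+1$. Both cases give (15).

Say that a vector $e$ has *size at most $r$* if $e=\int_0^1e_h\,dh$, where $e_h\in V_{F_h}$ for the level sets $F_h$ of some feasible weights, and $\int_0^1\|e_h\|^2dh\le r^2$. Such a vector has $\|e\|\le r$. Taking zero weights shows that each $e\in V_\emptyset$ has size at most $\|e\|$.

If $e$ has size at most $r$, then (15) and the Cauchy–Schwarz inequality give
$$\|\Pi_E(G-\mathrm{Id})e\|\le(3\kappa_E+3\kappa+\kappa_E\kappa)\,r .$$
Let $E$ run over the level sets of any feasible $w$, and take the $L^2$ norm in $h$. This yields
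$$\sqrt{S_w\big((G-\mathrm{Id})e\big)}\le(6\kappa+\kappa^2)r\le7\kappa r.\tag{16}$$

*Step 3: the iteration.* Suppose that $\rho_k-z$ has size at most $r_k$. By (9), we may take $r_0=\|z\|$. The argument of $\operatorname{Den}$ in (6) equals $z+g_k$, where
$$g_k=(\mathrm{Id}-G)(\rho_k-z)+G(\rho-z)+\xi.$$
Since $\rho-z\in V_\emptyset$, (16) gives $\sqrt{S_w(G(\rho-z))}\le(1+7\kappa)\|\rho-z\|$. Together with (14) and (16), this shows that every feasible $w$ satisfies
$$S_w(g_k)\le98\kappa^2r_k^2+CB,\qquad B=\|\rho-z\|^2+\sigma^2D_\delta/T.$$

The pair $(\Phi^\circ,w^\circ)$ is feasible, so $\Gamma\le\eta$ in Proposition B.1. By (12), $\rho_{k+1}-z$ has size at most $r_{k+1}$, where
$$r_{k+1}^2\le2\eta+5880\kappa^2r_k^2+CB\le\tfrac12r_k^2+2\eta+CB.$$
Consequently $\|\rho_k-z\|^2\le2^{-k}\|z\|^2+4\eta+CB$ for all $k$. Using $\|z\|\le\|\rho\|+\|\rho-z\|$ and the triangle inequality gives the stated bound with probability at least $1-4\delta$. Replacing $\delta$ by $\delta/4$ changes only the constants. ∎

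**Proof of Proposition 4.** Each vector of the orthonormal discrete cosine basis of $\mathbb R^n$ is a sampled sinusoid, and so lies in $\mathcal H_2$. Thus $\mathcal H_s$ contains every vector that is $\lfloor s/2\rfloor$-sparse in this basis.

By the Varshamov–Gilbert bound and its sparse version (see Rigollet and Hütter, 2023), there is a set $\mathcal P$ of at least two such unit vectors, with pairwise distances at least $1/2$ and $\log|\mathcal P|\ge cD$. Let $v$ be uniform on $\mathcal P$. By Fano's inequality, identifying $v$ with error probability at most $1/6$ requires mutual information at least $\frac16\log|\mathcal P|$.

For (i) and (ii), take $\rho=av$. The mutual information is at most the average Kullback–Leibler divergence from the model with $\rho=0$. This equals $a^2/(2\sigma^2)$ in (1), and $Ta^2/(2\sigma^2)$ in (2). Choose $a^2$ to be a small multiple of $\sigma^2D$ and of $\sigma^2D/T$, respectively. Every estimator then has error at least $a/4$ with probability at least $1/6$, which proves both claims.

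For (iii), take $\rho=v+\varepsilon\gamma/\sqrt n$, where $\gamma\sim N(0,\mathrm{Id})$ and $\varepsilon=1/(50(1+K))$. With probability at least $15/16$, we have $d_s(\rho)\le\|\rho-v\|\le4\varepsilon$. If the estimator also succeeds, then
$$\|\hat\rho-v\|\le4\varepsilon(1+K)+(1+4\varepsilon)/10<1/4 .$$
So $v$ is identified with error probability at most $0.1+1/16<1/6$.

Let $Q$ be the projector onto the row space of $U$. Given $U$, the data are a function of $Q\rho$, whose law given $v$ is $N(Qv,\varepsilon^2Q/n)$. The mutual information is therefore at most
$$\frac{n\,\mathbb E\|Qv\|^2}{2\varepsilon^2}\le\frac T{2\varepsilon^2}.$$
Hence $T\ge c\varepsilon^2D$. ∎
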